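# A Short Proof of Fiducial Consistency in Linear Regression With Mismatched Data, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging two data files can leave some responses attached to the wrong predictors. A recent paper treats the unknown matching by generalized fiducial inference. Its main theorem makes two claims: each wrong permutation receives negligible weight compared with the true one, and the true one takes almost all of the total weight. We give an elementary proof of the first claim, with a better rate and a better probability bound. The idea is to delete the wrongly paired rows and put back just one, whose response is independent of everything else in the fit. The second claim is false under the stated assumptions. We disprove it and show that the signal-to-noise ratio it requires is $n^2+k^4$, up to a factor $n^{o(1)}$, where $n$ is the sample size and $k$ is the number of mismatches.

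## 1 Introduction

When responses and predictors come from separate sources, linkage errors can permute a few of the responses. Inference from such "broken samples" goes back to DeGroot et al. (1971). For regression with a Gaussian design, Pananjady et al. (2018) showed that an arbitrary permutation can be recovered when the signal-to-noise ratio (SNR) is a large enough power of $n$. Lufkin et al. (2024) identified the power as $4$ when the dimension is $o(n)$. Slawski & Ben-David (2019) studied permutations that move few indices.

More recent work quantifies the uncertainty in the matching. Chakraborty & Datta (2024) use a fractional posterior, and Ota & Imaizumi (2026) use repro samples. Our subject is the paper *Uncertainty Quantification in Linear Regression With Mismatched Data*, cited as [UQ], which uses generalized fiducial inference (GFI; Hannig et al., 2016).

The main result of [UQ], its Theorem 4.1, rests on comparing the residual sum of squares (RSS) of a wrong permutation with that of the true one. Its proof combines a Gaussian width estimate for sparse vectors, the Sudakov–Fernique inequality, concentration of Gaussian suprema, a random projection lemma and a small-ball bound. The RSS comparisons of Pananjady et al. (2018) also rely on random projections. We show that the small-ball idea suffices, once it is applied to the right variable.

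### 1.1 Contributions

- We prove the pairwise claim of Theorem 4.1 of [UQ] in a stronger form (Theorem 3.1). The proof uses one least squares identity, the bound on a normal density, Markov's inequality and the law of large numbers.

- We show that the theorem cannot be proved in its entirety, because its claim about the total weight is false (Theorem 3.2(b)). Two restrictions that [UQ] imposes only inside its proof also cannot be dropped (Appendix D).

- We prove the claim about the total weight under a corrected SNR condition that is optimal up to a factor $n^{o(1)}$ (Theorem 3.2(a)).

### 1.2 Problem Definition

We observe $\boldsymbol X\in\mathbb R^{n\times p}$ and

$$\boldsymbol y=\boldsymbol\Pi^*\boldsymbol X\boldsymbol\beta^*+\boldsymbol e. \tag{1}$$

The rows $\boldsymbol x_i$ of $\boldsymbol X$ are i.i.d. $N(0,\boldsymbol I_p)$, the noise $\boldsymbol e\sim N(0,\sigma^2\boldsymbol I_n)$ is independent of $\boldsymbol X$, and $\boldsymbol\Pi^*$ is an unknown permutation matrix. Put $\mathrm{SNR}=\|\boldsymbol\beta^*\|^2/\sigma^2$.

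Let $S_M$ be the set of indices moved by a permutation matrix $\boldsymbol\Pi_M$. Let $S^*$ be this set for $\boldsymbol\Pi^*$, and let $k=|S^*|$. Given a bound $\tilde k\ge k$, the *candidates* are the elements of $\mathcal P_{n,\tilde k}=\{\boldsymbol\Pi_M:|S_M|\le\tilde k\}$. We take $\tilde k\ge2$, since otherwise there is only one candidate. All parameters are nonrandom and may depend on $n$.

### 1.3 Outline

Section 2 recalls the fiducial density and the claims of [UQ]. Section 3 states our results, and Section 4 concludes. The proofs are in the appendices. The whole proof of Theorem 3.1 consists of Lemma A.1 and Appendix B.

### 1.4 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the operator norm of a matrix. The projection onto the orthogonal complement of the columns of $\boldsymbol X$ is $\boldsymbol P_{\boldsymbol X}^\perp$, and $\boldsymbol X_D$ consists of the rows indexed by $D$. "With high probability" means with probability tending to one.

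## 2 GFI for Mismatched Data

Put $\nu=n-p-1$. The fiducial density of [UQ], normalized over $\mathcal P_{n,\tilde k}$, is

$$r(\boldsymbol\Pi_M)\propto\|\boldsymbol P_{\boldsymbol X}^\perp\boldsymbol\Pi_M^T\boldsymbol y\|^{-\nu}\,n^{-|S_M|/2}.$$

### 2.1 The Two Claims

Theorem 4.1 of [UQ] assumes that $\lim p/n<1$, that $\tilde k\log(n/\tilde k)=o(n)$, and that each $\delta\in(0,1)$ admits constants $\epsilon\in(0,1)$ and $C_1>0$ with

$$1+\mathrm{SNR}\ \ge\ 2\tilde k\left(\frac{3\tilde knC_1}{\delta(n-p)(1-\epsilon)}\right)^2\log\frac n{\tilde k}. \tag{2}$$

It draws two conclusions.

**(I)** For each candidate $\boldsymbol\Pi_M\ne\boldsymbol\Pi^*$, there is a constant $C_2>0$ such that
$$\log\frac{r(\boldsymbol\Pi_M)}{r(\boldsymbol\Pi^*)}\le-C_2\tilde k\log\frac n{\tilde k}$$
with probability at least
$$1-\delta-2\exp\{-(n-p)(\epsilon^2/4-\epsilon^3/6)\}-\exp\{-C_1^2\tilde k\log(n/\tilde k)/8\}.$$
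Hence the ratio tends to zero.

**(II)** The sum $\sum_{\boldsymbol\Pi_M\ne\boldsymbol\Pi^*}r(\boldsymbol\Pi_M)/r(\boldsymbol\Pi^*)$ tends to zero in probability. Equivalently, $r(\boldsymbol\Pi^*)\to1$.

We have taken (II) from the end of the proof in [UQ]. The printed statement, display (16) there, reads $\sum r(\boldsymbol\Pi^*)/r(\boldsymbol\Pi_M)\to1$. That version contradicts (I), by which single terms of the sum diverge.

The proof in [UQ] is for large $n$ and makes two further restrictions. First, it chooses $C_1^2\ge99$. Second, it uses
$$C_1^2\log(n/\tilde k)>98\{1+\log(n/2\tilde k)\},$$
which keeps $\tilde k/n$ away from $1$, so that the sparsity assumption means $\tilde k=o(n)$. Appendix D shows that (I) fails if either restriction is simply removed.

### 2.2 Relabeling the Responses

Rescaling $\boldsymbol y$ does not change $r$, so we set $\sigma=1$. Let $\boldsymbol z=\boldsymbol\Pi^{*T}\boldsymbol y$ and relabel the noise so that $\boldsymbol z=\boldsymbol X\boldsymbol\beta^*+\boldsymbol e$. The pairs $(\boldsymbol x_i,z_i)$ are i.i.d., and

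$$z_i\sim N(0,B^2),\qquad B^2=1+\mathrm{SNR}.$$

Each candidate corresponds to a permutation $\pi$ through $(\boldsymbol\Pi_M^T\boldsymbol y)_i=z_{\pi(i)}$. The true candidate corresponds to the identity. Write $\pi_0$ for the permutation corresponding to $\boldsymbol I_n$, so that $S_M=\{i:\pi(i)\ne\pi_0(i)\}$. The set of wrongly paired rows is $D=\{i:\pi(i)\ne i\}$, and we put $s=|D|$. For $\boldsymbol\Pi_M\ne\boldsymbol\Pi^*$,

$$S^*\triangle S_M\subseteq D\subseteq S^*\cup S_M,\qquad 2\le s\le2\tilde k. \tag{3}$$

Let $R_\pi$ be the RSS of the pairs $(\boldsymbol x_i,z_{\pi(i)})$, and let $R_*$ be that of the true pairs. Then

$$\frac{r(\boldsymbol\Pi_M)}{r(\boldsymbol\Pi^*)}=\left(\frac{R_*}{R_\pi}\right)^{\nu/2}n^{(k-|S_M|)/2}. \tag{4}$$

The two regressions share the rows outside $D$. Let $\hat{\boldsymbol\beta}_D$ and $R_D$ be the least squares estimate and the RSS computed from those rows alone. Given $\boldsymbol X$, we have $R_*\sim\chi^2_{n-p}$ and $R_D\sim\chi^2_{n-p-s}$.

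## 3 Theoretical Properties

Our first result contains claim (I).

**Theorem 3.1.** *Under model (1), assume $\limsup p/n<1$ and $k\le\tilde k=o(n)$. Let (2) hold with constants $\delta,\epsilon\in(0,1)$ and $C_1>0$. Then for all large $n$ and each candidate $\boldsymbol\Pi_M\ne\boldsymbol\Pi^*$, with probability at least $1-\delta$,*

$$\log\frac{r(\boldsymbol\Pi_M)}{r(\boldsymbol\Pi^*)}\le-\frac32\log\Big(1+\frac32C_1^2\tilde k^2\Big)\,\tilde k\log\frac n{\tilde k}+\frac{k-|S_M|}2\log n. \tag{5}$$

*If $C_1^2\tilde k\ge2$, the right side is at most $-\tilde k\log n$.*

Thus (I) holds with $C_2=1$ whenever $C_1\ge1$, which includes the range $C_1^2\ge99$ of [UQ]. It holds for every $C_1>0$ when $\tilde k\to\infty$. The rate improves from $\tilde k\log(n/\tilde k)$ to $\tilde k\log n$, and both exponential terms disappear from the probability bound. When such constants exist for every $\delta$, the ratio tends to zero in probability.

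The proof is in Appendix B. We remove the rows in $D$ and restore a single wrong pair $(\boldsymbol x_i,z_j)$. The true partner $\boldsymbol x_j$ of $z_j$ is still missing, so $z_j$ is independent of the value predicted for it. It is therefore unlikely to land near that value, and this one row raises the RSS enough.

The formula for adding rows to a regression is classical (Plackett, 1950; Brown et al., 1975). The use of the bounded normal density comes from Lemma A.1 of [UQ]. Zhang & Li (2023) use a different leave-one-out argument to remove dependence in shuffled regression.

Our second result disproves and repairs claim (II).

**Theorem 3.2.** *Under model (1), assume $\limsup p/n<1$ and $k\le\tilde k=o(n)$. Fix $\eta\in(0,1)$.*

*(a) If $\mathrm{SNR}\ge n^{\eta}(n^2+k^4)$, then $r(\boldsymbol\Pi^*)\to1$ in probability.*

*(b) If $\mathrm{SNR}\le n^{-\eta}(n^2+k^4)$ and $\tilde k\ge k+2$, then $r(\boldsymbol\Pi^*)\to0$ in probability.*

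For a counterexample to (II), take $p=1$, $k=2$, $\tilde k=4$ and $\mathrm{SNR}=n$. Condition (2) holds for large $n$ whatever the constants $\delta,\epsilon,C_1$, yet $r(\boldsymbol\Pi^*)\to0$. The argument in [UQ] fails because it applies the pairwise bound to all candidates at once, although the exceptional event depends on the candidate.

The proof is in Appendix C. Part (b) counts pairs of nearly equal responses. Kunisky & Niles-Weed (2022) use this obstruction for planted matchings. Ota & Imaizumi (2026) point out that such pairs can make their separation constant degenerate when $\tilde k\ge k+2$. Part (a) combines row deletion with a cycle-by-cycle Gaussian integral of the kind used by Kunisky & Niles-Weed (2022) and Lufkin et al. (2024).

## 4 Conclusion

One wrongly paired row is enough to reject a fixed wrong permutation, and this gives a short proof of the pairwise bound in [UQ]. Rejecting all wrong permutations together takes more signal, because among many responses some will nearly coincide. When $\tilde k\ge k+2$, the transition is at $\mathrm{SNR}=(n^2+k^4)\,n^{o(1)}$. We have not determined the $n^{o(1)}$ factor, or the threshold when $\tilde k\in\{k,k+1\}$.

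## References

[UQ] *Uncertainty Quantification in Linear Regression With Mismatched Data.* Manuscript.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. R. Stat. Soc. B* 37, 149–192.

Chakraborty, A. and Datta, S. (2024). Learning with sparsely permuted data: a robust Bayesian approach. arXiv:2409.10678.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

DeGroot, M. H., Feder, P. I. and Goel, P. K. (1971). Matchmaking. *Ann. Math. Statist.* 42, 578–593.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111, 1346–1361.

Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. *Proc. SODA*, 834–876.

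Lufkin, L., Wu, Y. and Xu, J. (2024). Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.

Ota, H. and Imaizumi, M. (2026). Finite-sample inference for sparsely permuted linear regression. arXiv:2601.14872.

Pananjady, A., Wainwright, M. J. and Courtade, T. A. (2018). Linear regression with shuffled data: statistical and computational limits of permutation recovery. *IEEE Trans. Inform. Theory* 64, 3286–3300.

Plackett, R. L. (1950). Some theorems in least squares. *Biometrika* 37, 149–157.

Slawski, M. and Ben-David, E. (2019). Linear regression with sparsely permuted data. *Electron. J. Stat.* 13, 1–36.

Zhang, H. and Li, P. (2023). Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326.

## A Lemmas

Only the first lemma is used for Theorem 3.1.

**Lemma A.1** (Adding rows). *Let $\boldsymbol X_0$ have full column rank, and let $\hat{\boldsymbol\beta}$ be the least squares estimate from the data $(\boldsymbol X_0,\boldsymbol w_0)$. Appending rows $(\boldsymbol X_1,\boldsymbol w_1)$ increases the RSS by*

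$$\|\boldsymbol V^{-1/2}(\boldsymbol w_1-\boldsymbol X_1\hat{\boldsymbol\beta})\|^2,\qquad\boldsymbol V=\boldsymbol I+\boldsymbol X_1(\boldsymbol X_0^T\boldsymbol X_0)^{-1}\boldsymbol X_1^T.$$

*Proof.* Put $\boldsymbol G=(\boldsymbol X_0^T\boldsymbol X_0)^{-1/2}$, $\boldsymbol A=\boldsymbol X_1\boldsymbol G$ and $\boldsymbol\rho=\boldsymbol w_1-\boldsymbol X_1\hat{\boldsymbol\beta}$. At the coefficient vector $\hat{\boldsymbol\beta}+\boldsymbol G\boldsymbol u$, the sum of squares exceeds the old RSS by $\|\boldsymbol u\|^2+\|\boldsymbol\rho-\boldsymbol A\boldsymbol u\|^2$. This is minimized at $\boldsymbol u=\boldsymbol A^T\boldsymbol V^{-1}\boldsymbol\rho$, where it equals $\boldsymbol\rho^T\boldsymbol V^{-1}\boldsymbol\rho$. $\square$

**Lemma A.2** (One swap). *Let $\pi$ exchange $i$ and $j$ and fix all other indices. With $d=|z_i-z_j|$ and $\hat{\boldsymbol e}=\boldsymbol P_{\boldsymbol X}^\perp\boldsymbol e$,*

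$$\log\frac{r(\boldsymbol\Pi_M)}{r(\boldsymbol\Pi^*)}\ge\frac{k-|S_M|}2\log n-\frac\nu{R_*}\big(d^2+d\,|\hat e_i-\hat e_j|\big).$$

*Proof.* The swap adds to $\boldsymbol z$ a vector $\boldsymbol v$ supported on $\{i,j\}$, with entries $d$ and $-d$. Hence
$$R_\pi-R_*=\|\boldsymbol P_{\boldsymbol X}^\perp\boldsymbol v\|^2+2\hat{\boldsymbol e}^T\boldsymbol v\le2d^2+2d\,|\hat e_i-\hat e_j|.$$
Apply $\log x\le x-1$ with $x=R_\pi/R_*$ in (4). $\square$

**Lemma A.3** (Davidson & Szarek, 2001, Theorem II.13). *Let $N\ge q$ and $u>0$. With probability at least $1-2\exp(-u^2/2)$, all singular values of an $N\times q$ matrix with i.i.d. $N(0,1)$ entries are within $\sqrt q+u$ of $\sqrt N$.*

## B Proof of Theorem 3.1

*Proof.* Let $L=\log(n/\tilde k)$, so that $L\to\infty$ and $\tilde kL=o(\nu)$. Define $t>0$ by $t^2=18C_1^2\tilde k^3L$. Condition (2) gives $t/B\le\delta(n-p)/n$.

**One wrong row raises the RSS by $t^2$.** Fix $i\in D$ and let $j=\pi(i)\in D\setminus\{i\}$. Append the single pair $(\boldsymbol x_i,z_j)$ to the rows outside $D$. The remaining rows can only increase the RSS, so Lemma A.1 gives

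$$R_\pi-R_D\ge\frac{(z_j-\boldsymbol x_i^T\hat{\boldsymbol\beta}_D)^2}{1+h},\qquad h=\boldsymbol x_i^T(\boldsymbol X_{D^c}^T\boldsymbol X_{D^c})^{-1}\boldsymbol x_i.$$

Each diagonal entry of the inverse matrix is the reciprocal of a $\chi^2_{n-s-p+1}$ variable, and $\boldsymbol x_i$ is independent of that matrix. Thus $\mathbb Eh=p/(\nu-s)$, and $1+\mathbb Eh=(1+o(1))\,n/(n-p)$.

Neither $h$ nor $\boldsymbol x_i^T\hat{\boldsymbol\beta}_D$ involves row $j$. Conditionally on both, $z_j$ is still $N(0,B^2)$, with density at most $1/(\sqrt{2\pi}B)$. By Jensen's inequality, for large $n$,

$$\mathbb P(R_\pi-R_D\le t^2)\le\sqrt{\frac2\pi}\,\frac tB\,\sqrt{1+\mathbb Eh}\le0.9\,\delta.$$

**The true rows raise it by much less.** The variable $R_*-R_D$ is nonnegative and has mean $s\le2\tilde k$. By Markov's inequality,
$$\mathbb P(R_*-R_D>t^2/2)\le4\tilde k/t^2\to0.$$
Also $\mathbb P(R_*>2\nu)\to0$ by the law of large numbers.

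**Comparison.** For large $n$, with probability at least $1-\delta$, we therefore have $R_\pi-R_*\ge t^2/2$ and $R_*\le2\nu$. For $x\ge0$, the quantity $(1+x/a)^a$ increases with $a>0$. Since $\nu\ge3\tilde kL$,

$$\left(\frac{R_\pi}{R_*}\right)^{\nu}\ge\left(1+\frac{t^2}{4\nu}\right)^{\nu}\ge\left(1+\frac{t^2}{12\tilde kL}\right)^{3\tilde kL}=\Big(1+\frac32C_1^2\tilde k^2\Big)^{3\tilde kL}.$$

Substituting this in (4) gives (5).

If $C_1^2\tilde k\ge2$, then $1+\frac32C_1^2\tilde k^2\ge3\tilde k$. Since $L\ge1$, we have $L\log(3\tilde k)\ge L+\log\tilde k=\log n$. The right side of (5) is then at most $-\frac32\tilde k\log n+\frac12\tilde k\log n=-\tilde k\log n$. $\square$

## C Proof of Theorem 3.2

Put $\Lambda=\max(n,k^2)$ and $Z=\sum_{\boldsymbol\Pi_M\ne\boldsymbol\Pi^*}r(\boldsymbol\Pi_M)/r(\boldsymbol\Pi^*)$, so that $r(\boldsymbol\Pi^*)=1/(1+Z)$.

**Proof of part (a).** Let $b=\|\boldsymbol\beta^*\|\ge n^{\eta/2}\Lambda$, and set $\gamma=n^{\eta/8}$ and $\theta=\sqrt{1-\eta/8}$. The signals $\mu_i=\boldsymbol x_i^T\boldsymbol\beta^*$ are i.i.d. $N(0,b^2)$. For a wrong candidate $\pi$, define

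$$\boldsymbol V_D=\boldsymbol I+\boldsymbol X_D(\boldsymbol X_{D^c}^T\boldsymbol X_{D^c})^{-1}\boldsymbol X_D^T,\qquad\boldsymbol g_\pi=(\mu_{\pi(i)}-\mu_i)_{i\in D},$$

$$\boldsymbol\zeta_\pi=\boldsymbol V_D^{-1/2}\big\{(e_{\pi(i)})_{i\in D}-\boldsymbol X_D(\hat{\boldsymbol\beta}_D-\boldsymbol\beta^*)\big\}.$$

Lemma A.1 gives

$$R_\pi=R_D+\|\boldsymbol V_D^{-1/2}\boldsymbol g_\pi+\boldsymbol\zeta_\pi\|^2. \tag{6}$$

Given $\boldsymbol X$, the two terms in braces are independent centered Gaussian vectors whose covariances sum to $\boldsymbol V_D$. Hence $\boldsymbol\zeta_\pi\sim N(0,\boldsymbol I_s)$. The same calculation with the true pairs shows that $U_D=R_*-R_D$ is $\chi^2_s$ and independent of $\boldsymbol X$.

*Uniform bounds.* For some constant $K$, the following hold with high probability for all wrong candidates at once:

1. $\|\boldsymbol V_D\|\le K$ and $\theta\nu\le R_D\le R_*\le2\nu$.
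2. $\|\boldsymbol\zeta_\pi\|^2\le8s\log n$ and $U_D\le8s\log n$.
3. $|\mu_{\pi_0(i)}-\mu_i|>\gamma\sqrt n$ for all $i\in S^*$.

For item 1, use Lemma A.3 with $u$ a small constant multiple of $\sqrt n$. It gives $\|\boldsymbol X\|\le3\sqrt n$ and bounds the least singular value of $\boldsymbol X_{D^c}$ below by a positive multiple of $\sqrt n$. These two bounds control $\|\boldsymbol V_D\|$. The case $q=1$ of the lemma bounds the chi-square variables $R_D$ and $R_*$. Each failure probability is exponentially small in $n$, and there are only $\exp(o(n))$ sets $D$.

For item 2, Markov's inequality applied to $\exp(\chi_s^2/4)$ gives $\mathbb P(\chi^2_s>8s\log n)\le2^{s/2}n^{-2s}$. At most $n^s$ permutations move exactly $s$ indices, so the total failure probability is at most $2\sum_{s\ge2}(\sqrt2/n)^s\to0$.

Item 3 fails with probability at most $k\gamma\sqrt n/b\le\gamma n^{-\eta/2}\to0$, by the bound on a normal density.

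Call $\pi$ *far* if $\|\boldsymbol g_\pi\|^2>s\gamma^2$, and *near* otherwise. We bound the two contributions to $Z$ on the event that items 1–3 hold.

*Far candidates.* By (6), for large $n$,
$$R_\pi-R_*\ge s\big(\gamma/\sqrt K-\sqrt{8\log n}\big)^2-8s\log n\ge2s\gamma.$$
Put $A=48/\eta$, so that $\gamma^A=n^6$. For large $n$ we have $As\le\nu$, and hence
$$(R_\pi/R_*)^\nu\ge(1+s\gamma/\nu)^\nu\ge(1+\gamma/A)^{As}\ge n^{5s}.$$
By (3), $k-|S_M|\le s$, so the ratio (4) is at most $n^{-2s}$. The far candidates contribute at most $\sum_{s\ge2}n^{-s}\to0$.

*Near candidates.* By item 3, a near $\pi$ cannot agree with $\pi_0$ at any $i\in S^*$. Thus $S^*\subseteq S_M$, and (3) gives $|S_M|=k+|D\setminus S^*|$. Also
$$(R_*/R_\pi)^{\nu/2}\le(1+U_D/R_D)^{\nu/2}\le\exp\{U_D/(2\theta)\}.$$
The near candidates therefore contribute at most
$$Y=\sum_{\pi\text{ near}}n^{-|D\setminus S^*|/2}\exp\{U_D/(2\theta)\}.$$

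It remains to show that the unconditional moment $\mathbb EY^{\theta^2}$ tends to zero. For every real $c$, the density bound gives $\mathbb E\exp\{-(\mu_i-c)^2/\gamma^2\}\le\gamma/b\le1$. In each nontrivial cycle $(i_1,\dots,i_\ell)$ of $\pi$, drop the closing term $(\mu_{i_1}-\mu_{i_\ell})^2$ from $\|\boldsymbol g_\pi\|^2$, and integrate out $\mu_{i_\ell},\dots,\mu_{i_2}$ in that order. There are at least $s/2$ integrations in all, so
$$\mathbb P(\pi\text{ is near})\le\exp(s)\,\mathbb E\exp(-\|\boldsymbol g_\pi\|^2/\gamma^2)\le3^s(\gamma/b)^{s/2}.$$

Being near depends only on $\boldsymbol X$, so it is independent of $U_D$. Moreover, $\mathbb E\exp(\theta U_D/2)=(1-\theta)^{-s/2}$. Each set $D$ arises from at most $s!$ permutations, so for $w>0$,
$$\sum_{\pi:\,|D|=s}w^{|D\setminus S^*|}\le(k+nw)^s.$$
Take $w=n^{-\theta^2/2}$ and use the subadditivity of $x\mapsto x^{\theta^2}$ to obtain
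$$\mathbb EY^{\theta^2}\le\sum_{s\ge2}\lambda^s,\qquad\lambda^2=\frac9{1-\theta}\,\big(k+n^{1-\theta^2/2}\big)^2\,\frac\gamma b.$$
Since $(k+n^{1-\theta^2/2})^2\le4n^{\eta/8}\Lambda$, we have $\lambda^2=O(n^{-\eta/4})$. Hence $Y\to0$ and $Z\to0$ in probability. $\square$

**Proof of part (b).** Here $1\le B\le2n^{-\eta/2}\Lambda$. Call a pair $\{i,j\}$ *close* if $|z_i-z_j|\le1/\log n$.

Given $\boldsymbol X$, each $\hat e_i$ is centered normal with variance at most one. So with high probability $\max_i|\hat e_i|\le2\sqrt{\log n}$ and $R_*\ge\nu/2$. On this event, the last term in Lemma A.2 is $o(1)$ uniformly over close pairs. Choose a set $J$ of rows as follows.

- If $k^2\ge n$, let $J=S^*$. Swapping a close pair in $J$ gives $|S_M|\le k$ and contributes at least $1/2$ to $Z$.
- If $k^2<n$, let $J$ be the complement of $S^*$. Swapping a close pair in $J$ gives $|S_M|=k+2\le\tilde k$ and contributes at least $1/(2n)$ to $Z$.

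Let $T$ be the number of close pairs in $J$. A pair is close with probability $q$ of exact order $1/(B\log n)$, so $\mathbb ET=\binom{|J|}2q\to\infty$. Disjoint pairs are independent. Two pairs sharing an index are both close with probability $O(q^2)$, as one sees by conditioning on the shared response. Thus
$$\operatorname{Var}T\le\mathbb ET+O(|J|^3q^2)=o\big((\mathbb ET)^2\big),$$
and $T\ge\mathbb ET/2$ with high probability. In both cases there is a constant $c>0$ such that, with high probability,
$$Z\ge\frac{c\Lambda}{B\log n}\ge\frac{c\,n^{\eta/2}}{2\log n}\to\infty.\qquad\square$$

For large $n$, none of these swaps produces $\boldsymbol\Pi_M=\boldsymbol I_n$. The conclusion is therefore the same if $\boldsymbol I_n$ is left out of the sum, as it is in display (16) of [UQ].

## D The Two Restrictions Are Needed

**The constant $C_1$ cannot be arbitrarily small.** Take $p=1$, $k=\tilde k=2$ and $1+\mathrm{SNR}=\log n$. For each $\delta$, condition (2) holds with $\epsilon=1/2$ and $C_1=\delta/48$. The candidate $\boldsymbol I_n$ corresponds to swapping the two indices $i,j\in S^*$. With $g=(z_i-z_j)/\sqrt{2\log n}\sim N(0,1)$, Lemma A.2 gives
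$$\log\frac{r(\boldsymbol I_n)}{r(\boldsymbol\Pi^*)}\ge\big(1-2g^2-o_{\mathbb P}(1)\big)\log n.$$
Since $\mathbb P(2g^2<1)>0.52$, claim (I) fails for $\delta=1/2$ and every $C_2>0$.

**The condition $\tilde k\log(n/\tilde k)=o(n)$ is not enough by itself.** It allows $\tilde k=n$, and then (2) allows $\boldsymbol\beta^*=0$. Let $\boldsymbol\Pi^*$ and $\boldsymbol\Pi_M$ be disjoint transpositions. The observed pairs $(\boldsymbol x_i,y_i)$ are then i.i.d., so by symmetry $r(\boldsymbol\Pi_M)/r(\boldsymbol\Pi^*)$ has the same law as its reciprocal. It cannot tend to zero.
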